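# The Learnability of Equality Constraints from Unrestricted Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The description logic CORECLASSIC can be learned when the examples have few paths. When the examples are arbitrary, even a single chain of attributes is cryptographically hard to learn. We ask which *targets* are learnable when nothing is assumed about the examples. We show that a target may have any depth, any number of cycles and any number of equality constraints, provided that it has few *open slots*, places where it says nothing about an attribute. For targets with $n$ vertices and $d$ open slots we determine the cost of learning in three models. Pac-learning takes time $2^d$ times a polynomial, and the base 2 is optimal under the randomized strong exponential time hypothesis. Learning from positive examples takes about $n2^d/\epsilon$ examples. For fixed $d$, the optimal mistake bound with one-sided error is $\Theta(n^{d+1})$. The pac-learners locate the target inside an exponentially large least common subsumer without asking any queries.

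**Keywords:** Pac-learning, description logics, least common subsumers, positive examples, local flow algorithms

## 1. Introduction

### 1.1. Motivation and prior work

Equality constraints are usually regarded as the feature that makes CORECLASSIC hard to learn. Cohen and Hirsh (1994) showed that the language is not pac-learnable unless RP = NP. They also showed that it becomes learnable if every example has polynomially many paths, because the least common subsumer (LCS) of the examples is then small. Frazier and Pitt (1996) removed the restriction on the examples, at the price of allowing membership queries.

A learner may have neither a teacher nor any control over its data. It is then natural to restrict the target alone. The usual restrictions do not help: Cohen (1998) proved that, under cryptographic assumptions, targets of the form (**ALL** $(a_1\ldots a_n)$ `acc`) cannot be learned from arbitrary examples with any efficiently evaluable hypotheses. These targets have no cycles, no branching and no equalities. Targets of small depth can be learned by listing all short attribute chains, as in the work of Džeroski, Muggleton, and Russell (1992). We know of no earlier result for unrestricted examples that goes beyond such listing.

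This paper asks whether any substantial class of deep targets is learnable from unrestricted examples. The answer lies among the targets with *many* equalities. Where a target says nothing about an attribute, the examples can attach irrelevant structure, and this structure makes the LCS explode. An equality constraint closes such a place off.

### 1.2. Contributions of the paper

Section 2 gives the learning models. Section 3 defines open slots and a finer measure, the *spread* of a target. Sections 4 and 5 prove the following lower and upper bounds for targets with at most $n$ vertices and $d$ open slots. They are stated here for two attributes and one primitive.

| Model | Cost |
|---|---|
| Pac-learning | Time $2^d\cdot\mathrm{poly}$; a smaller base would speed up CNF satisfiability |
| Pac-learning from positive examples | Sample size $n2^d/\epsilon$, up to a factor $O(d+\log n)$, for $d\le n/2$ and constant confidence |
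| Identification with one-sided error | $\Theta(n^{d+1})$ mistakes, for fixed $d$ |

Thus logarithmically many open slots can be tolerated in learning from positive examples, and only constantly many in mistake-bounded identification. Both boundaries are unconditional.

The pac results hold for every class of polynomial spread. This includes targets of constant depth, and targets in which all but a constant number of vertices have every attribute, even when the vocabulary grows. The main tool is a search procedure, Lemma 1, which extracts from the LCS a small subgraph that is guaranteed to contain the image of the target.

## 2. Models of learnability

### 2.1. Preliminary definitions

Targets and examples are both descriptions, and an example is *positive* if the target subsumes it. We use the models of Cohen and Hirsh with one change: restrictions apply only to the target. Examples and hypotheses may be arbitrary CORECLASSIC descriptions. The learner is told the vocabulary and the bounds that the target satisfies. We write $n_e$ for the size of the largest example.

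### 2.2. Pac-learnability

A *pac-learner* (Valiant, 1984) receives $m$ labeled examples drawn independently from an unknown distribution. With probability at least $1-\delta$, its hypothesis must have error at most $\epsilon$. It learns *from positive examples* if the negative examples among the $m$ draws are withheld. It has *one-sided error* if its hypothesis never accepts a negative example.

We use the following bound (Blumer et al., 1987). If $\mathcal H$ is a finite class and

$$m\ge \epsilon^{-1}\bigl(\ln|\mathcal H|+\ln(1/\delta)\bigr), \tag{1}$$

then, with probability at least $1-\delta$, every member of $\mathcal H$ consistent with the sample has error at most $\epsilon$.

### 2.3. Mistake-bounded identifiability

An incremental learner reads an arbitrary sequence of positive examples. It makes a *mistake* when its current hypothesis rejects the next one. A class is *mb-identifiable with one-sided error* if some learner with one-sided error spends polynomial time per example and makes a number of mistakes polynomial in the target size and $n_e$.

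## 3. The description logic and its open slots

### 3.1. Concept graphs and subsumption

Fix $s$ attributes and $p$ primitive classes. We consider only roles that are attributes, these being the roles on which equalities are allowed.

A *concept graph* is a finite rooted directed graph in which every vertex is reachable from the root. Each vertex is labeled with a set of primitives and each edge with an attribute. For each attribute $a$, at most one $a$-edge leaves a vertex $u$, and its head is written $ua$. The number of vertices of $G$ is $|G|$. Descriptions, including conjunctions of descriptions, can be converted to concept graphs and back in polynomial time (Cohen & Hirsh, 1994, Theorem 1).

A *homomorphism* maps the root to the root, each edge to an edge with the same attribute, and each vertex to one with at least the same primitives. There is at most one homomorphism from $G$ to $G'$, and we write $G\to G'$ if it exists. The subsumption test of Cohen and Hirsh says that

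$$x\text{ is a positive example of }T\quad\text{iff}\quad T\to x.$$

This is logical entailment when attributes are partial functions and an edge asserts that its attribute has a value. Küsters and Borgida (2001) discuss the alternatives.

The graph $\mathrm{LCS}(x_1,\ldots,x_m)$ is the reachable part of the product of the $x_i$. A tuple of vertices has an attribute or a primitive when all of its components do. Hence $G\to\mathrm{LCS}(x_1,\ldots,x_m)$ iff $G\to x_i$ for every $i$. The LCS may be exponentially large, but the edges leaving a given tuple are easy to compute.

For $m=0$ the LCS is the graph $B$ with one vertex, all loops and all primitives. Every concept graph maps to $B$.

### 3.2. Open slots and spread

**Definition.** An *open slot* of $T$ is a pair $(u,a)$ such that $ua$ is undefined. If $\varphi:T\to G$, the slot is *filled in $G$* when $\varphi(u)a$ is defined.

A set $S$ of vertices is *rooted* if it contains the root and each of its members is reachable from the root within $S$. For $u\in S$, let $d_S(u)$ be the number of attributes $a$ for which $ua$ is undefined or lies outside $S$.

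**Definition.** The *spread* of $T$ is

$$\sigma(T)=\max_{v}\ \min_{S\ni v,\ S\text{ rooted}}\ \prod_{u\in S\setminus\{v\}}\bigl(1+d_S(u)\bigr).$$

**PROPOSITION 1**

1. *If $T$ has $d$ open slots, then $\sigma(T)\le 2^d$.*
2. *If only $k$ vertices have open slots, then $\sigma(T)\le(s+1)^k$.*
3. *If every vertex is within distance $k$ of the root, then $\sigma(T)\le s^k$.*

**Proof:** For the first two parts, let $S$ be the set of all vertices, and use $1+t\le 2^t$ and $d_S(u)\le s$ respectively. For the third, let $S$ be a shortest path to $v$. Every other vertex $u$ on it has $d_S(u)\le s-1$. ■

**Example:** Take a path on $n$ vertices that spells a secret word over $\{a,b\}$. Leave $d$ of its slots open, and direct each remaining slot to its own vertex or any earlier one. The result has depth $n-1$, has $n+1-d$ equalities, and has spread at most $2^d$.

The obvious ways of finding this target in an LCS are slow. Breadth-first search can be lost in exponentially many vertices behind one open slot. A random walk can be thrown back toward the root at almost every step. Guessing the open slots means trying about $\binom nd$ possibilities. □

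## 4. Negative results

This section uses two attributes $a,b$ and one primitive `acc`. A vertex is *marked* if it has this primitive. A *sink* is a marked vertex with both loops.

For $w\in\{a,b\}^L$ and $q\ge L$, the *spine* $\mathrm{Sp}(w,q)$ has unmarked vertices $u_0,\ldots,u_q$ and root $u_0$. For $1\le i\le L$, an edge labeled $w_i$ leads from $u_{i-1}$ to $u_i$. For $L<i\le q$, both attributes lead from $u_{i-1}$ to $u_i$. The vertex $u_q$ has both loops. The spine has exactly $L$ open slots.

### 4.1. Running time

The randomized strong exponential time hypothesis (see Impagliazzo & Paturi, 2001) implies the following: for no $\eta>0$ can a bounded-error algorithm decide CNF satisfiability on $d$ variables in time $2^{(1-\eta)d}$ times a polynomial in the input size. Our first proof is a variant of the first reduction of Cohen and Hirsh, which follows Pitt and Valiant (1988).

**THEOREM 1** *Under this hypothesis, for no $\eta>0$ can targets with at most $n$ vertices and $d$ open slots be pac-learned in time $2^{(1-\eta)d}\,\mathrm{poly}(n,n_e,1/\epsilon,1/\delta)$.*

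**Proof:** Take a formula with $d$ variables and $M$ clauses, and read words of length $d$ as assignments. For each clause $C$, build a positive example $x_C$ from the reachable pairs $(i,t)$, where $0\le i\le d$ and $t\in\{0,1\}$. Here $i$ counts the letters read, and $t$ records whether they already satisfy $C$. The vertices $(d,t)$ have both loops, and only $(d,1)$ is marked. The one negative example is an unmarked vertex with both loops.

If $w$ satisfies the formula, then $\mathrm{Sp}(w,d)$ with $u_d$ marked is a consistent target with $d$ open slots.

Conversely, a consistent hypothesis has a marked vertex, since it rejects the negative example. A word leading to that vertex can be read off in time linear in the size of the hypothesis. This word leads to $(d,1)$ in every $x_C$, so its first $d$ letters satisfy the formula.

Run the learner, for at most its time bound, on the uniform distribution over the examples with $\epsilon=1/(M+2)$ and $\delta=1/3$. Then check the assignment obtained. If the formula is satisfiable, the hypothesis is consistent with probability at least $2/3$. ■

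### 4.2. Learning from positive examples

**THEOREM 2** *Let $K=2^d(n-d)\ge 8$, $\epsilon\le 1/16$ and $\delta<1/4$. Pac-learning targets with $n$ vertices and $d$ open slots from positive examples requires $m>K/(32\epsilon)$. This holds with $n_e=O(n)$, for any running time and any form of hypothesis.*

**Proof:** Let $w\in\{a,b\}^d$ and $d\le j\le n-1$. The target $T_{w,j}$ is $\mathrm{Sp}(w,n-1)$ with only $u_j$ marked. The example $x_{w,j}$ is the same spine with every vertex except $u_j$ marked, and with its open slots, if any, directed to a new sink.

If $w'\ne w$, then $T_{w',j'}$ maps to $x_{w,j}$ by entering the sink where the words first differ. If $w'=w$, it maps exactly when $j'\ne j$. Numbering the pairs $1,\ldots,K$, we have $T_i\to x_l$ iff $i\ne l$.

Choose the target $T_i$ uniformly at random. Give probability $1/2$ to $x_i$, probability $8\epsilon/(K-1)$ to each other $x_l$, and the remainder to $B$. Suppose $m\le K/(32\epsilon)$. The expected number of draws of the $x_l$ with $l\ne i$ is at most $K/4$. So, with probability at least $1/2$, the set $I$ of indices not shown to the learner has more than $K/2$ members. Assume this event.

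Given everything the learner sees, $i$ is uniform in $I$. If the hypothesis accepts at least half of the $x_l$ with $l\in I$, then with probability at least $1/2$ it accepts $x_i$ and has error at least $1/2$. Otherwise it rejects more than $K/4-1\ge K/8$ of the positive $x_l$, and its error exceeds $\epsilon$. The learner therefore fails with probability at least $1/4$ for some target. ■

### 4.3. Mistakes

**THEOREM 3** *Let $n\ge 2d+3$ and $L=\lfloor n/2\rfloor$. Every incremental learner with one-sided error for targets with $n$ vertices and $d$ open slots can be forced to make $(n-L)\binom Ld-1$ mistakes, with $n_e=O(n)$.*

**Proof:** Let $w\in\{a,b\}^L$ contain exactly $d$ letters $b$, and let $L\le j\le n-1$. Form $G_{w,j}$ from $\mathrm{Sp}(w,n-2)$ by marking all $u_i$ with $i\ge j$ and adding a sink. Whenever $w_i=a$, add a $b$-edge from $u_{i-1}$ to the sink. This graph has $n$ vertices and $d$ open slots.

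Order these graphs lexicographically by $w$, with $a<b$, and then by increasing $j$. We claim that a later graph maps to an earlier one, and not conversely. For equal words this follows from the marks.

Otherwise let $w'<w$ first differ at position $i$, so that $w'_i=a$ and $w_i=b$. Map $G_{w,j}$ to $G_{w',j'}$ by fixing $u_0,\ldots,u_{i-1}$ and sending everything else to the sink. There is no map in the other direction, because $u_{i-1}$ has an $a$-edge only in $G_{w',j'}$.

Present the graphs in this order, with the last one as the target. At each stage, the graph just presented could also be the target, and the next graph would then be negative. A learner with one-sided error must therefore reject the next graph. ■

## 5. Positive results

### 5.1. An algorithm for searching a graph

The following procedure explores a rooted directed graph $G$ of outdegree at most $s$. The graph may have loops and parallel edges, and may be infinite. The procedure pours tokens in at the root. An edge admits more tokens only as its tail rises in height, which limits how many can escape through a few exits.

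**Definition.** For positive integers $n$ and $\sigma$, the procedure $\mathrm{FLOOD}(G,n,\sigma)$ sets

$$N=3n\sigma,\qquad c(0)=n,\qquad c(j+1)=c(j)+\lfloor c(j)/n\rfloor .$$

Initially every vertex $u$ is *vacant* and has *height* $h(u)=0$, and every edge $e$ has *load* $f(e)=0$. The procedure places $N$ tokens on the root, finishing with each before placing the next. A token at $u$ follows the first applicable rule, repeatedly, until it stops or is discarded.

1. If $u$ is vacant, the token stops, and $u$ becomes *occupied*.
2. If $c(h(u))\ge N$, the token is discarded.
3. If an edge $e$ from $u$ to $w$ has $h(w)<h(u)$ and $f(e)<c(h(u))$, add one to $f(e)$ and move the token to $w$.
4. If an edge $e$ from $w$ to $u$ has $h(w)<h(u)$ and $f(e)>0$, subtract one from $f(e)$ and move the token to $w$.
5. Add one to $h(u)$.

The output is the set of occupied vertices.

**LEMMA 1** *FLOOD outputs a rooted set $U$ of at most $3n\sigma$ vertices in $O(sn^2\sigma\log 3\sigma)$ steps, and inspects only edges whose tails are in $U$. Moreover, let $S$ be any rooted set of at most $n$ vertices, and let $\mathrm{out}_S(u)$ count the edges from $u$ to vertices outside $S$. If $v\in S$ and*

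$$\prod_{u\in S\setminus\{v\}}\bigl(1+\mathrm{out}_S(u)\bigr)\le\sigma,$$

*then $v\in U$.*

**Proof:** *Size and time.* Each token occupies at most one vertex. A vertex other than the root is first reached by rule 3 from an occupied vertex. Thus $|U|\le N$ and $U$ is rooted.

Put $\rho=1+1/n$. Since $c(j)\ge n$, we have

$$\bigl(1+\tfrac1{2n}\bigr)c(j)\le c(j+1)\le\rho\,c(j).$$

So $c$ at least doubles every $2n$ steps, and by rule 2 no height exceeds $J=2n\lceil\log_2 3\sigma\rceil$. Only occupied vertices rise, so rule 5 is used at most $NJ$ times. A token starts at height at most $J$, descends with every move, and rises only by rule 5. Hence there are at most $2NJ$ moves.

An edge that is unusable from $u$ stays unusable until $u$ rises. Indeed, heights never fall, and the load can change in $u$'s favor only when the other endpoint is higher than $u$. It therefore suffices to scan, once per value of $h(u)$, the edges leaving $u$ and the edges entering it from occupied vertices. The total work is $O(sNJ)$.

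*Invariants.* Every edge $e$ from $u$ to $w$ always satisfies the following conditions.

- (I1) $f(e)\le c(h(u))$.
- (I2) If $f(e)>0$, then $h(w)\le h(u)+1$.
- (I3) If $h(u)\ge h(w)+2$, then $f(e)\ge c(h(u)-1)$.

The test in rule 3 gives (I1). For (I2), the load increases only when $h(w)<h(u)$, and rule 4 prevents $w$ from rising while $f(e)>0$ and $h(u)<h(w)$. For (I3), the load decreases only when $h(u)<h(w)$. Also, when $u$ rises from height $j$, rule 3 was inapplicable, so every edge from $u$ to a vertex of height below $j$ has load $c(j)$.

At termination, counting tokens gives, for every vertex set $A$,

$$N\cdot[\text{root}\in A]+f(\text{edges entering }A)=f(\text{edges leaving }A)+t(A), \tag{2}$$

where $t(A)$ is the number of tokens that stopped or were discarded in $A$.

*Coverage.* Suppose that $v$ is vacant at termination. No token has visited it, so its height and the loads on its edges are zero. List $S$ as $u_1=v,u_2,\ldots,u_q$ in nondecreasing order of height. Write

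$$c_i=c(h(u_i)),\qquad d_i=\mathrm{out}_S(u_i),\qquad A_i=\{u_1,\ldots,u_i\}.$$

Define $y_1=n$ and $y_i=\rho(1+d_i)y_{i-1}$ for $i\ge2$. Every $y_i$ is at most $\rho^{n-1}n\sigma$, which is less than $N$. We show by induction that

$$c_i\le y_i\qquad\text{and}\qquad n+\sum_{j=2}^i d_jc_j\le y_i. \tag{3}$$

We first note a consequence of (3). Since $c_i<N$, no token was discarded in $A_i$, and so $t(A_i)\le n$. If, in addition, no edge from $A_i$ to $S\setminus A_i$ has positive load, then (2) and (I1) give

$$N\cdot[\text{root}\in A_i]+f(\text{edges entering }A_i)\le y_i. \tag{4}$$

Statement (3) holds for $i=1$. Assume it for $i-1$. Both of its parts follow for $i$ once we know that $c_i\le\rho y_{i-1}$. There are two cases.

If $h(u_i)\le h(u_{i-1})+1$, then $c_i\le\rho c_{i-1}\le\rho y_{i-1}$.

If $h(u_i)\ge h(u_{i-1})+2$, then by (I2) no edge from $A_{i-1}$ to $S\setminus A_{i-1}$ has positive load. So (4) holds for $i-1$, and in particular the root is not in $A_{i-1}$. A path within $S$ from the root to $v$ must enter $A_{i-1}$ by some edge $e$. Its tail has height at least $h(u_i)$, and its head has height at most $h(u_i)-2$. By (I3) and (4),

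$$c_i/\rho\le c(h(u_i)-1)\le f(e)\le y_{i-1}.$$

This completes the induction. Finally, (4) applies to $A_q=S$ and gives $N\le y_q$, a contradiction. ■

### 5.2. Pac-learning targets of small spread

The learner FLOODLCS runs $\mathrm{FLOOD}(P,n,\sigma)$ on the LCS $P$ of the positive examples, constructing vertices of $P$ only as they are needed. It returns the labeled subgraph $H$ induced by the occupied vertices. By Proposition 1 we may assume $\sigma\le s^n$, so $\log\sigma$ is polynomially bounded.

**THEOREM 4** *Targets with at most $n$ vertices and spread at most $\sigma$ are pac-learned by FLOODLCS from positive examples, with one-sided error. With $N=3n\sigma$, a sample of size*

$$m=\bigl\lceil\epsilon^{-1}\bigl(sN\ln(N+1)+pN\ln2+\ln(1/\delta)\bigr)\bigr\rceil$$

*suffices. On any sample of size $m$, the running time is $\sigma\cdot\mathrm{poly}(n,s,p,n_e,m)$.*

**Proof:** Let $\varphi:T\to P$, and let $v$ be a vertex of $T$. Choose a rooted set $S\ni v$ attaining the minimum in the definition of spread. The set $\varphi(S)$ is rooted and has at most $n$ vertices.

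For each $z\in\varphi(S)\setminus\{\varphi(v)\}$, choose a preimage $u_z\in S\setminus\{v\}$. These preimages are distinct. If the $a$-edge from $z$ leaves $\varphi(S)$, then $u_za$ is undefined or outside $S$. Hence $\mathrm{out}_{\varphi(S)}(z)\le d_S(u_z)$, and Lemma 1 shows that $\varphi(v)$ is occupied.

Since this holds for every $v$, we have

$$T\to H\to P.$$

Thus $H$ accepts every positive example in the sample and no negative example at all. Up to isomorphism there are at most $(N+1)^{sN}2^{pN}$ concept graphs with at most $N$ vertices, so (1) gives the sample size. Each step of FLOOD can be carried out on tuples in polynomial time, which gives the running time. ■

When negative examples are available, the sample size need not depend on the spread. We shrink $H$ by the greedy covering method of Haussler (1988).

**THEOREM 5** *Targets with at most $n$ vertices and spread at most $\sigma$ are pac-learnable from $\mathrm{poly}(n,s,p,1/\epsilon,\log(1/\delta))$ examples, in time $\sigma\cdot\mathrm{poly}(n,s,p,n_e,1/\epsilon,\log(1/\delta))$.*

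**Proof:** Compute $H$ as above, and let $\varphi:T\to H$. For each vertex $z$ of $H$, fix a shortest word $w_z$ leading to it from the root. For those $z$ with $|w_z|<n$, form these *tests*:

- for each edge $za=z'$, the chains $w_za$ and $w_{z'}$ are defined and equal;
- for each primitive of $z$, the chain $w_z$ is defined and leads to that primitive.

There are at most $N(s+p)$ tests, and each is a CORECLASSIC description. All of them hold in $H$, and hence in every positive example of the sample.

Every $\varphi(u)$ is at distance less than $n$ from the root. So the images of the edges and primitives of $T$ give a set of at most $n(s+p)$ tests. If $x$ passes these, then sending $u$ to the vertex of $x$ reached by $w_{\varphi(u)}$ is a homomorphism $T\to x$. Every negative example therefore fails one of them.

The greedy set cover algorithm now finds at most $n(s+p)(1+\ln m)$ tests whose conjunction is consistent with the sample. Over all samples, there are at most $(p+1)(s+1)^{2n}$ possible tests. Thus $\ln|\mathcal H|\le\mathrm{poly}(n,s,p)(1+\ln m)$, and a polynomial $m$ satisfies (1). The greedy step takes time $N$ times a polynomial. ■

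Setting $\sigma=2^d$ in Theorems 5 and 4 gives the upper bounds corresponding to Theorems 1 and 2. The proof of Theorem 4 has three further consequences.

*Only slots that are nearly always filled matter.* Fix $\gamma>0$. Call an open slot *persistent* if the probability of drawing a positive example that leaves it unfilled is below $\gamma$. If $m\ge\gamma^{-1}\ln(ns/\delta)$, then with probability at least $1-\delta$ every other open slot is unfilled in $P$. Each edge leaving the image of $T$ then comes from a persistent slot. So if there are $d$ persistent slots, $\sigma=2^d$ suffices, however many slots are open. With the sample size also as in Theorem 4, accuracy and one-sidedness hold together with probability at least $1-2\delta$.

*Examples with few paths are covered too.* If $|P|\le n$, take $S$ to be all of $P$ in Lemma 1. Then FLOODLCS with $\sigma=1$ returns the whole LCS, as the algorithm of Cohen and Hirsh does.

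*Attributes may be total.* Under that semantics a finite LCS need not exist (Küsters & Borgida, 2001). Let $\hat x$ be $x$ with a fresh, unlabeled, complete infinite tree attached at each open slot. It is a model of $x$ and maps to every model of $x$, so $x$ is positive iff $T\to\hat x$. Lemma 1 allows infinite graphs. Running FLOOD on the product of the $\hat x_i$ therefore proves Theorem 4 for total attributes.

### 5.3. Mistake-bounded identification

The incremental learner keeps a list of guesses about where the open slots are.

**THEOREM 6** *For fixed $d$, targets with at most $n\ge2$ vertices and $d$ open slots are mb-identifiable with one-sided error, with mistake bound $2(p+1)n^{d+1}$.*

**Proof:** *The algorithm.* The learner keeps a list of *entries* $(Q,j)$, with $|Q|\le n$ and $0\le j\le d$. Initially the only entry is $(B,0)$. The hypothesis is the conjunction of the graphs in the list.

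If $\pi:R\to Q$, call a vertex $z$ of $R$ *deficient* when $\pi(z)$ has an attribute that $z$ lacks. On reading $x$, the learner forms $R=\mathrm{LCS}(Q,x)$ for each entry $(Q,j)$ with $Q\not\to x$. If $|R|\le n$ and no vertex is deficient, it *updates* the entry to $(R,j)$. Otherwise it deletes the entry and calls $\mathrm{SPLIT}(R,j)$.

The call $\mathrm{SPLIT}(R,j)$ does nothing if $j=d$. Otherwise, let $e_1,\ldots,e_t$ be the first $t=\min(n,|R|-1)$ tree edges found by a breadth-first search of $R$. The *candidates* are the reachable parts of the graphs $R-e_i$, together with $R$ itself if $|R|\le n$. There are at most $n$ of them. For each candidate $R'$, the procedure adds the entry $(R',j+1)$ if $|R'|\le n$, and calls $\mathrm{SPLIT}(R',j+1)$ otherwise.

*One-sided error.* Call a pair $(Q,j)$, with $Q$ of any size, *sound* if $T\to Q$ and at least $j$ open slots of $T$ are unfilled in $Q$. The initial entry is sound. It suffices to show that the list always has a sound entry.

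If $T\to R\to Q$, then slots unfilled in $Q$ are unfilled in $R$. So updates preserve soundness. For the other case, suppose that $(Q,j)$ is sound, that $T\to R\to Q$, and that either $|R|>n$ or $R$ has a deficient vertex. We claim that $(R',j+1)$ is sound for some candidate $R'$. Let $\varphi:T\to R$.

Suppose some $e_i$ is not the image of an edge of $T$, and take the first such edge. Its tail is the root or the head of an earlier tree edge, so it equals $\varphi(u)$ for some $u$. If $a$ is its attribute, then $(u,a)$ is an open slot. This slot is filled in $R$, and hence in $Q$. The target maps to the reachable part of $R-e_i$, where the slot is unfilled. That candidate proves the claim.

Otherwise the image of $T$ has at least $t+1$ vertices. Then $t<n$, so $|R|=t+1\le n$ and $\varphi$ is onto. In this case $R$ has a deficient vertex $\varphi(u)$, lacking an attribute $a$. The slot $(u,a)$ is open, filled in $Q$, and unfilled in $R$. The candidate $R$ proves the claim.

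The claim also shows that $j<d$, so the call does not return immediately. If the sound candidate has more than $n$ vertices, apply the claim again with both $Q$ and $R$ equal to that candidate. A sound entry is thus eventually added.

*Counting mistakes.* Identify an entry with its updates. All entries and candidates ever created form a tree of depth at most $d$, with at most $n$ children per node. So there are at most $2n^d$ of them.

In an update, no vertex is deficient, so every word defined in $Q$ is defined in $R$, and $\pi$ is onto. If $|R|=|Q|$, then $\pi$ is an isomorphism apart from vertex labels. Some primitive has then been lost, since $R\to x$ and $Q\not\to x$. In either case the update strictly increases

$$\sum_z\bigl(1+\text{the number of primitives missing at }z\bigr).$$

This sum lies between $1$ and $(p+1)n$. Each entry is therefore updated or deleted at most $(p+1)n$ times in all. Every mistake causes an update or a deletion, which gives the bound. Every graph handled has at most $n|x|$ vertices, so the time per example is polynomial. ■

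**COROLLARY 1** *Fix two attributes and one primitive, and let $d(n)\le n/2$. With unrestricted examples, the class of targets $T$ with at most $d(|T|)$ open slots is*

- *pac-learnable from positive examples in polynomial time iff $d(n)=O(\log n)$;*
- *mb-identifiable with one-sided error iff $d(n)=O(1)$.*

**Proof:** Theorems 4 and 6 give sufficiency. If $d(n)/\log n$ is unbounded, the bound of Theorem 2 exceeds every polynomial infinitely often. If $d(n)$ is unbounded, Theorem 3 applies with every constant number of slots, for infinitely many $n$. ■

## 6. Related work

### 6.1. Learning by least common subsumers

Cohen and Hirsh (1994) keep the whole LCS and make it small by restricting the examples. Frazier and Pitt (1996) prune it, using membership queries to decide what can be removed. FLOODLCS also prunes it, but decides what to keep from the shape of the graph alone.

Džeroski, Muggleton, and Russell (1992) learn determinate clauses of constant depth. For clauses built from attributes and unary predicates, that class has polynomial spread, and Theorem 4 extends it to classes of unbounded depth. Their result also covers predicates of higher arity, which ours does not.

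The hard targets of Cohen (1998) are long paths, which have linearly many open slots. His result shows that, under cryptographic assumptions, no choice of hypothesis language makes the running time polynomial in $d$. Paths also suffice for the hardness of pac-learning conjunctive queries (ten Cate et al., 2022).

### 6.2. Small cuts in directed graphs

Lemma 1 is related to important separators (Marx, 2006). The closest combinatorial result we know is due to Hoppenworth, Saranurak, and Wang (2025). Given a source and a sink, they enclose the reachable source sides of all cuts of size at most $k$ within one cut of size at most $2^k$. For cuts toward a known sink, the base 2 is thus theirs. Chechik et al. (2017) and Forster et al. (2020) search locally for a single small set with few outgoing edges. Anand et al. (2026) develop a local form of important separators.

These tools are parameterized by the size of the cut. Lemma 1 covers all qualifying sets at once, deterministically, at a cost governed by the product $\prod(1+\mathrm{out}_S(u))$. When $k$ vertices each have about $s$ exits, this product is about $s^k$, whereas a bound exponential in the cut is about $2^{sk}$. This difference is what allows the vocabulary to grow.

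The moves of FLOOD are those of the push-relabel method (Goldberg & Tarjan, 1988), made local as in Henzinger, Rao, and Wang (2017). The idea of letting an edge's capacity grow with the height of its tail appears in the capacity releasing diffusion of Wang et al. (2017). We use geometric growth, and prove a coverage guarantee where they prove a conductance guarantee.

## 7. Concluding remarks

Deep, cyclic descriptions with many equalities can be learned from arbitrary examples, provided that they leave little unsaid. Counting open slots gives essentially tight bounds in three models. It also separates two of them: with $\log n$ open slots, CORECLASSIC is pac-learnable from positive examples with one-sided error, but is not mb-identifiable with one-sided error.

Two questions remain. First, our lower bounds apply to the class of all targets with a given number of open slots. They do not say that every class of large spread is hard, and a characterization of all learnable classes would need a finer measure. Second, Theorem 1 assumes that hypotheses are descriptions. We do not know whether other hypotheses allow a base smaller than 2.
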